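\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\textbf{A short proof of a corrected global maximum principle for
mean-field forward-backward stochastic systems with delay}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

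\begin{abstract}
We study the global maximum principle stated by Hao and Meng for scalar
mean-field forward-backward systems with a pointwise state delay, a possibly
nonconvex control domain, and coefficients whose first and second derivatives
are bounded and Lipschitz. Three examples show that the statement is false as
printed: both adjoint equations and one argument of the Hamiltonian need to be
changed. We prove a corrected principle with no additional hypothesis, for every
horizon and every length of the delay. The proof rests on one observation. After
a spike variation, the change of the state is to leading order a single
stochastic integral times a fixed process, and this integral, once normalized,
tends weakly to zero. No second-order variational equation, Volterra equation or
infinite-dimensional reformulation is needed.
\end{abstract}

\noindent\textbf{Key words}: Maximum principle; spike variation; recursive cost;
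McKean--Vlasov equation; delay

\noindent\textbf{MSC-classification}: 93E20; 60H10

\section{Introduction}

Fix a horizon $T>0$, a delay $l>0$, a nonempty set $U\subset\R$ and a continuous
path $x_0$ on $[-l,0]$. This paper concerns the scalar control system
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b\big(t,X(t),X(t-l),\cL(X(t)),u(t)\big)dt\\
&\quad+\sigma\big(t,X(t),X(t-l),\cL(X(t)),u(t)\big)dW(t),\\
-dY(t)&=f\big(t,X(t),X(t-l),Y(t),Z(t),\cL(X(t),Y(t)),u(t)\big)dt-Z(t)dW(t),\\
X&=x_0\ \text{on }[-l,0],\qquad Y(T)=\Phi\big(X(T),\cL(X(T))\big),
\end{aligned}\right.
\end{equation}
where $W$ is a Brownian motion and $\cL$ denotes the law. We seek a necessary
condition for a $U$-valued control $u^*$ to minimize $J(u)=E[Y(0)]$. The
expectation is there only because the initial $\sigma$-field may be nontrivial.
A control that minimizes $Y(0)$ almost surely also minimizes $J$.

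The problem was posed by Hao and Meng \cite{HM}, and it joins three lines of work.

First, Peng \cite{Peng90} treated a controlled diffusion coefficient and a
nonconvex $U$ by spike variations and a second-order adjoint equation. Hu
\cite{Hu} extended this to recursive costs. He found that a spike shifts the
$z$-argument of $f$ by an amount of order one.

Second, in the presence of delay the first-order adjoint equation is an
anticipated backward stochastic differential equation (BSDE) \cite{PY,CW}. At
second order one meets products of the variation with its own past. Meng, Shi,
Wang and Zhang \cite{MSWZ} handled them with a coupled system of backward
stochastic Volterra equations. F.~Li \cite{Li} recently carried that method over
to recursive costs, using two decompositions of the variation of $(Y,Z)$. These
two papers have no mean-field terms, but they allow distributed delay and delay in
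the control, which we do not consider.

Third, for mean-field systems Buckdahn, Djehiche and Li \cite{BDL} and Buckdahn,
Li and Ma \cite{BLM} showed that averages of the first variation are of smaller
order than the variation itself. Spille and Stannat \cite{SS} replace this
estimate by a third adjoint equation. Guatteri, Masiero and Wessels \cite{GMW}
prove it for distributed delay and a non-recursive cost, by means of a Hilbert
space lifting and operator-valued BSDEs. Recursive mean-field costs without delay
are studied by Buckdahn, Li, Li and Wang \cite{BLLW}.

Theorem 5.1 of \cite{HM} asserts a maximum principle for the full system
\eqref{state}. \emph{It is false as printed}; see Section \ref{sec:ex}. What we
prove is the following corrected form. Assume (H1) and (H2) of Section
\ref{sec:form}, which follow from the hypotheses of \cite{HM}. Assume also that
the derivative of $f$ with respect to the law of $Y$ is nonnegative along the
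optimal trajectory; in \cite{HM} it is required to be positive. Set
\begin{equation}\label{ham}
H(t,v)=p(t)b(t,v)+q(t)\sigma(t,v)+\tfrac12P(t)\Delta\sigma(t)^2
+f\big(t,Z^*(t)+\pi(t)\Delta\sigma(t),v\big),
\end{equation}
where $\Delta\sigma(t)=\sigma(t,v)-\sigma(t,u^*(t))$ and the omitted arguments
are those of the optimal trajectory. Then $H(t,v)\ge H(t,u^*(t))$ for all
$v\in U$, almost everywhere and almost surely. There are three differences from
\cite{HM}.
\begin{itemize}
\item[a)] The mean-field and anticipated terms of the first-order adjoint
equation carry weights (Remark \ref{rem:weights}).
\item[b)] The shift of $z$ is governed not by $p$ but by $\pi$, the sensitivity
of $Y$ to $X$ when the laws are frozen. The process $q$ is adjusted accordingly.
\item[c)] $P$ is given by an explicit conditional expectation, which replaces the
coupled second-order system.
\end{itemize}
The restriction $l<T\le 2l$ of \cite[Theorem 5.1]{HM} is not needed. Corollary
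\ref{cor} gives two cases in which the printed statement is recovered unchanged.

The proof has three steps.

(i) Let $m=\int_\tau^{\tau+\eps}\Delta\sigma\,dW$ be the noise injected by a spike
at time $\tau$. After the spike, the variation of $(X,X(\cdot-l),Y,Z)$ is
$m\phi^\tau+o(\sqrt\eps)$, with $\phi^\tau$ independent of $\eps$. We check this
by substitution in \eqref{state}. Any product of two components is then $m^2$
times a fixed process, so neither the delayed cross term nor the square of the
variation of $Z$ needs a separate argument.

(ii) The right-continuity of the filtration gives $m/\sqrt\eps\to0$ and, for
almost every $\tau$, $m^2/\eps\to\Delta\sigma(\tau)^2$, both weakly in $L^2$. This
takes the place of the mean-field estimates of \cite{BLM,GMW} and of
\cite[Lemma 3.1]{HM}.

(iii) It\^o's formula gives an exact expression for the increment of the cost,
which is quadratic in the variation outside the spike. The accuracy in (i)
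therefore suffices, and neither $X$ nor $Y$ is expanded to second order.

Several ingredients are borrowed. The forward adjoint process $\Gamma$ goes back
to Peng \cite{Peng93}. The identity in (iii) is the one commonly used to prove
sufficient conditions, as in \cite{CD}. Defining the second-order adjoint process
as a conditional quadratic functional of the linearized flow, and comparing a
spike with a change of initial value, are ideas of Du and Meng \cite{DM} and
Fuhrman, Hu and Tessitore \cite{FHT}; see \cite{LT} for recursive costs. We
believe that a distinction between pathwise and mean-field first-order adjoint
processes, as in b), already appears in \cite{BLLW}, and we claim no priority for it.

Section \ref{sec:pre} fixes notation. Section \ref{sec:form} carries out (i) and
(ii) and defines the adjoint processes. The cost is expanded in Section
\ref{sec:exp}, and the maximum principle follows in Section \ref{sec:smp}.
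Section \ref{sec:ex} contains the counterexamples. Routine existence and moment
bounds are proved in the Appendix. No result of \cite{HM} is used.

\section{Preliminaries}\label{sec:pre}

\subsection{Derivative in the Wasserstein space}

Write $\theta=(x,x',y,z)\in\R^4$ and $\mathbf e=(0,0,0,1)$. Components of vectors
in $\R^4$ are indexed by $x,x',y,z$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$.
Hats and tildes denote independent copies, defined on copies of the probability
space, and $\wh E,\wt E$ integrate over these copies.

Let $h$ be a real function on $\R^4\times\mathcal P_2(\R^2)$. Its Lions derivative
$h_\mu(\theta,\mu;a)=(h_{\mu_1},h_{\mu_2})$ is characterized by the fact that
$V\mapsto h(\theta,\cL(V))$ has Fr\'echet gradient $h_\mu(\theta,\cL(V);V)$ in
$L^2$; see \cite{BLPR,CD}. We write $h\in C_b^{2,1}$ if $h_\theta$, $h_\mu$ and
their first derivatives in $\theta,\mu,a$ exist and are bounded and Lipschitz, the
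measures carrying the $2$-Wasserstein distance. We regard derivatives in $\mu$ and
$a$ as vectors or bilinear forms on $\R^4$, with zeros in the $x'$ and $z$ places.

For square integrable random vectors $\Theta,\delta$ in $\R^4$ put
\[
h[\Theta]=h\big(\Theta,\cL(\Theta_x,\Theta_y)\big),\qquad
\|\delta\|_\circ=\|(\delta_x,\delta_y)\|_2 .
\]
Taylor's formula for $\lambda\mapsto h[\Theta+\lambda\delta]$, at fixed $\omega$,
reads
\begin{equation}\label{taylor}
\begin{aligned}
\cR_h(\delta)&:=h[\Theta+\delta]-h[\Theta]-h_\theta\cdot\delta
-\wh E[h_\mu\cdot\wh\delta\,]\\
&=\int_0^1(1-\lambda)\,\wh E\wt E\Big[h_{\theta\theta}(\delta,\delta)
+h_{\mu a}(\wh\delta,\wh\delta)+h_{\theta\mu}(\delta,\wh\delta)
+h_{\mu\theta}(\wh\delta,\delta)+h_{\mu\mu}(\wh\delta,\wt\delta)\Big]d\lambda .
\end{aligned}
\end{equation}
The first derivatives are taken at $\Theta$ and the second ones at
$\Theta+\lambda\delta$, with the corresponding copies in the extra arguments.
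Moreover,
\begin{equation}\label{lip}
|h[\Theta+\delta]-h[\Theta]|\le C(|\delta|+\|\delta\|_\circ),\qquad
|\cR_h(\delta)|\le C\big(|\delta|\wedge|\delta|^2+\|\delta\|_\circ^2\big).
\end{equation}
The second bound holds because $|\cR_h(\delta)|$ is at most a constant times both
$|\delta|+\|\delta\|_\circ$ and its square.

\subsection{Function spaces}

The filtration $(\F_t)$ on $(\Omega,\F,\mathbb P)$ is generated by $W$, the null
sets and a $\sigma$-field independent of $W$. It is right-continuous and has the
martingale representation property. We write $E_t=E[\,\cdot\,|\F_t]$.

The exponent $r$ always ranges over $[2,\infty)$, and an estimate involving $r$ is
asserted for every such $r$. Put
\[
\|g\|_{\cS^r}=\Big\|\sup_{t\le T}|g(t)|\Big\|_r,\qquad
\|g\|_{\cH^r}=\Big\|\Big(\int_0^T|g|^2dt\Big)^{1/2}\Big\|_r .
\]
Let $\cS$ and $\cH$ be the spaces of progressively measurable processes for which
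all the $\cS^r$ norms, respectively all the $\cH^r$ norms, are finite. By
H\"older's inequality, $\cS\cdot\cH\subset\cH$.

A family of processes $g^\eps$ is \emph{negligible} if
$\|g^\eps\|_{\cH^r}=o(\sqrt\eps)$ as $\eps\downarrow0$. H\"older's inequality and
dominated convergence give the following test.
\begin{itemize}
\item[(N)] Let $g\in\cH$, let $V^\eps$ be random variables with
$\|V^\eps\|_r=O(\sqrt\eps)$, and let $c^\eps$ be uniformly bounded processes
tending to $0$ in $dt\otimes d\mathbb P$-measure. Then $V^\eps c^\eps g$ is
negligible.
\end{itemize}

We use the classical theory of Lipschitz BSDEs \cite[Proposition 3.2 and Theorem
4.2]{BDHPS}. Such equations are uniquely solvable for data in $L^r$. If a square
integrable pair $(y,z)$ satisfies $-dy=g\,dt-z\,dW$ on $[t_0,t_1]\subset[0,T]$
with $|g|\le L(|y|+|z|)+g_0$ and $g_0\ge0$, then, with norms taken on $[t_0,t_1]$,
\begin{equation}\label{bsde}
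\|y\|_{\cS^r}+\|z\|_{\cH^r}\le
C_{r,L,T}\Big(\|y(t_1)\|_r+\Big\|\int_{t_0}^{t_1}g_0\,dt\Big\|_r\Big).
\end{equation}

\section{Formulation}\label{sec:form}

The admissible controls are the $U$-valued elements of $\cS$. We view all the
coefficients as functions of $(\theta,\mu)\in\R^4\times\mathcal P_2(\R^2)$. Thus
$b,\sigma$ depend only on $x,x'$ and the first marginal of $\mu$, and $\Phi$ only
on $x$ and that marginal. We write $h[t,\Theta,v]$ as in Section \ref{sec:pre}.
The following assumptions on $h=b,\sigma,f$ and $\Phi$ are in force throughout.
\begin{itemize}
\item[(H1)] $h$ is Borel and continuous in $v$, and $|h[t,0,v]|\le C(1+|v|)$.
\item[(H2)] $\Phi$ and $h(t,\cdot,\cdot,v)$ belong to $C_b^{2,1}$, with Borel
derivatives and with constants independent of $(t,v)$.
\end{itemize}

\begin{lemma}\label{stab}
For each admissible control, \eqref{state} has a unique solution
$(X,Y,Z)\in\cS\times\cS\times\cH$. Suppose that
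$(\check X,\check Y,\check Z)\in\cS\times\cS\times\cH$ solves the same system with
errors $\rho_b,\rho_\sigma,\rho_f,\rho_\Phi$ added to $b,\sigma,f,\Phi$. Then
\[
\|\check X-X\|_{\cS^r}+\|\check Y-Y\|_{\cS^r}+\|\check Z-Z\|_{\cH^r}
\le C\Big(\Big\|\int_0^T(|\rho_b|+|\rho_f|)dt\Big\|_r
+\|\rho_\sigma\|_{\cH^r}+\|\rho_\Phi\|_r\Big),
\]
with $C$ independent of the control.
\end{lemma}

This is the usual Gronwall estimate; see the Appendix.

Fix an admissible control $u^*$. Its optimality will not be used before Section
\ref{sec:smp}. Let $\Theta^*(t)=(X^*(t),X^*(t-l),Y^*(t),Z^*(t))$ be its state. We
write $h(t)$, $h_\theta(t)$, $h_\mu(t)$ and so on for values along
$(\Theta^*,u^*)$, the extra argument being $a=(\wh X^*(t),\wh Y^*(t))$. As in
\cite{HM}, $\wh h^*_\mu$ and $\wh h^*_{\mu a}$ denote $h_\mu$ and $h_{\mu a}$ with
the roles of $\omega$ and $\wh\omega$ exchanged.

\subsection{Variational equation}

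For $\tau\in[0,T]$ let
$\phi^\tau(t)=(\xi^\tau(t),\xi^\tau(t-l),\eta^\tau(t),\zeta^\tau(t))$ be the linear
response to a unit jump of $X$ at time $\tau$, with the laws frozen:
\begin{equation}\label{var}
\left\{\begin{aligned}
d\xi^\tau&=b_\theta\cdot\phi^\tau dt+\sigma_\theta\cdot\phi^\tau dW
\ \text{ on }[\tau,T],&&\xi^\tau(\tau)=1,\quad \xi^\tau=0\text{ on }[-l,\tau),\\
-d\eta^\tau&=f_\theta\cdot\phi^\tau dt-\zeta^\tau dW
\ \text{ on }[0,T],&&\eta^\tau(T)=\Phi_x\,\xi^\tau(T).
\end{aligned}\right.
\end{equation}
The first line does not involve $(\eta^\tau,\zeta^\tau)$, and all coefficients are
bounded. The next lemma is proved in the Appendix.

\begin{lemma}\label{flow}
Equation \eqref{var} has a unique solution in $\cS\times\cS\times\cH$, and the
process $\pi(\tau):=\eta^\tau(\tau)$ has a continuous version in $\cS$.
\end{lemma}

Fix $v\in U$ and define
\[
\Delta h(t)=h[t,\Theta^*(t),v]-h(t)\quad(h=b,\sigma),\qquad
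\Delta f(t)=f[t,\Theta^*(t)+\pi(t)\Delta\sigma(t)\mathbf e,v]-f(t).
\]
Then $\Delta b,\Delta\sigma\in\cS$ and $\Delta f\in\cH$. Fix also $\tau\in[0,T)$
and $A\in\F_\tau$. For $0<\eps<T-\tau$ let $I=[\tau,\tau+\eps]$. The spike
variation $u^\eps$ equals $v$ on $I\times A$ and $u^*$ elsewhere, and
$\Theta^\eps$ is its state. Put
\[
\delta=\Theta^\eps-\Theta^*,\qquad \gamma=\one_{I\times A}\Delta\sigma,\qquad
M(t)=\int_0^{t\vee0}\gamma\,dW,\qquad m=M(T).
\]
Thus $M=0$ before $I$ and $M=m$ after $I$. By the Burkholder--Davis--Gundy (BDG)
inequality, $\|M\|_{\cS^r}=O(\sqrt\eps)$.

We call $\tau$ a \emph{Lebesgue point} of a Bochner integrable function $F$ if
$\eps^{-1}\int_IF\,dt\to F(\tau)$ in norm. Almost every $\tau$ is one.

\begin{lemma}\label{weak}
Let $V\in L^2(\Omega)$. Then $E[Vm]=o(\sqrt\eps)$. If $\tau$ is a Lebesgue point of
$t\mapsto\Delta\sigma(t)^2\in L^2(\Omega)$, then also
$E[Vm^2]=\eps E[V\one_A\Delta\sigma(\tau)^2]+o(\eps)$.
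\end{lemma}

\begin{proof}
Let $N$ be $m/\sqrt\eps$ or $m^2/\eps$. It is $\F_{\tau+\eps}$-measurable and
bounded in $L^2$, and
\[
E[VN]=E[(E_{\tau+\eps}V-E_\tau V)N]+E[V\,E_\tau N].
\]
The first term tends to $0$, since $E_{\tau+\eps}V\to E_\tau V$ in $L^2$ by
right-continuity of the filtration. For the second, $E_\tau m=0$, while
$E_\tau[m^2]/\eps=\one_AE_\tau[\eps^{-1}\int_I\Delta\sigma^2dt]$ tends to
$\one_A\Delta\sigma(\tau)^2$ in $L^2$ at a Lebesgue point.
\end{proof}

\begin{proposition}\label{approx}
Let
\[
w=\pi\gamma\,\mathbf e+\one_{(\tau+\eps,T]}\,m\,\phi^\tau .
\]
Then $\delta-w$ is negligible, and $\|\delta_x-M\xi^\tau\|_{\cS^r}=o(\sqrt\eps)$.
\end{proposition}

\begin{proof}
We drop the superscript $\tau$ and write $\approx$ for equality up to a negligible
family. Define
\[
\psi=\big(M\xi,\ (M\xi)(\cdot-l),\ M\eta,\ M\zeta+\gamma\eta\big).
\]
We show that $\psi\approx w$ and that $\Theta^*+\psi$ nearly solves \eqref{state}
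with the control $u^\eps$.

\textbf{Step 1.} The process $\psi-w-\gamma(\eta-\pi)\mathbf e$ vanishes outside
$I\cup(I+l)$ and is bounded by $2\sup|M|\,|\phi|$. It is negligible by (N). The
processes $\eta-\pi$ and $\xi-1$ belong to $\cS$, are continuous on $[\tau,T]$ and
vanish at $\tau$. Hence $\gamma(\eta-\pi)\approx0$ and $\gamma(\xi-1)\approx0$. In
particular $\psi\approx w$.

\textbf{Step 2.} We claim that, for $h=b,\sigma,f$,
\begin{equation}\label{lin}
h[t,\Theta^*+\psi,u^\eps]\approx h(t)+M\,h_\theta\cdot\phi+\one_{I\times A}\Delta h .
\end{equation}
By \eqref{lip} and Step 1 we may replace $\psi$ by $w$. The left side minus the
right side is then $0$ before $I$. On $I$ it is $-Mh_\theta\cdot\phi$, because a
shift of $z$ does not change the law argument. This part is negligible by (N).
After $I$ it is
\[
\wh E[h_\mu\cdot\wh\phi\ \wh m]+\cR_h(m\phi).
\]
The first term involves only the components $\xi,\eta$ of $\phi$. Divided by
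$\sqrt\eps$, it is bounded by a constant, and it tends to $0$ for each $(t,\omega)$
by Lemma \ref{weak}. So it is negligible. By \eqref{lip} the second term is at most
$C|m|(1\wedge|m\phi|)|\phi|+C\eps$ in absolute value, which is negligible by (N).
This proves \eqref{lin}. The same two estimates at time $T$ give
\[
\Phi[X^*(T)+m\xi(T)]=Y^*(T)+m\eta(T)+o(\sqrt\eps)\quad\text{in }L^r .
\]

\textbf{Step 3.} Since $M=0$ on $[0,\tau]$, It\^o's formula gives on $[0,T]$
\begin{align*}
d(M\xi)&=(Mb_\theta\cdot\phi+\gamma\,\sigma_\theta\cdot\phi)dt
+(M\sigma_\theta\cdot\phi+\gamma\xi)dW,\\
-d(M\eta)&=(Mf_\theta\cdot\phi-\gamma\zeta)dt-(M\zeta+\gamma\eta)dW .
\end{align*}
By Step 2, $\Theta^*+\psi$ solves \eqref{state} for $u^\eps$ with errors satisfying
$\|\rho_\Phi\|_r=o(\sqrt\eps)$ and
\[
\rho_\sigma\approx\gamma(\xi-1)\approx0,\quad
\rho_b\approx\one_{I\times A}(\Delta\sigma\,\sigma_\theta\cdot\phi-\Delta b),\quad
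\rho_f\approx-\one_{I\times A}(\Delta\sigma\,\zeta+\Delta f).
\]
For fixed $g\in\cH$ we have
$\|\int_I|g|dt\|_r\le\sqrt\eps\,\|\one_Ig\|_{\cH^r}=o(\sqrt\eps)$. The bound in
Lemma \ref{stab} is therefore $o(\sqrt\eps)$. This gives the estimate for
$\delta_x$, and $\delta\approx\psi\approx w$.
\end{proof}

\subsection{Adjoint equations}

We attach to $b,\sigma,f$ the multipliers $k_b=\bar p$, $k_\sigma=\bar q$,
$k_f=\Gamma$, and collect the first and second derivatives in
\begin{align*}
D(t)&=\sum_{h=b,\sigma,f}\Big(k_hh_\theta+\wh E[\wh k_h\wh h^*_\mu]\Big)(t),&
D^\Phi&=\Gamma(T)\Phi_x+\wh E[\wh\Gamma(T)\wh\Phi^*_{\mu_1}],\\
B(t)&=\sum_{h=b,\sigma,f}\Big(k_hh_{\theta\theta}+\wh E[\wh k_h\wh h^*_{\mu a}]\Big)(t),&
B^\Phi&=\Gamma(T)\Phi_{xx}+\wh E[\wh\Gamma(T)\wh\Phi^*_{\mu_1a_1}].
\end{align*}
Set $D(t)=0$ for $t>T$. The first-order adjoint system is
\begin{equation}\label{adj1}
\left\{\begin{aligned}
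d\Gamma&=D_y\,dt+D_z\,dW,&\Gamma(0)&=1,\\
-d\bar p&=\big(D_x(t)+E_t[D_{x'}(t+l)]\big)dt-\bar q\,dW,&\bar p(T)&=D^\Phi .
\end{aligned}\right.
\end{equation}
Here $D_y=\Gamma f_y+\wh E[\wh\Gamma\wh f^*_{\mu_2}]$ and $D_z=\Gamma f_z$, so the
first equation involves $\Gamma$ alone. The second-order adjoint process is
\begin{equation}\label{adj2}
\bar P(\tau)=E_\tau[V^\tau],\qquad
V^\tau=B^\Phi\xi^\tau(T)^2+\int_\tau^TB(t)\big(\phi^\tau(t),\phi^\tau(t)\big)dt .
\end{equation}

\begin{lemma}\label{adjoint}
System \eqref{adj1} has a unique solution
$(\Gamma,\bar p,\bar q)\in\cS\times\cS\times\cH$. Each $V^\tau$ has moments of all
orders, and $\bar P$ has a continuous version in $\cS$. If
$\wh f^*_{\mu_2}\ge0$, then $\Gamma>0$ and $1/\Gamma\in\cS$.
\end{lemma}

The proof is in the Appendix.

\section{Expansion of the cost functional}\label{sec:exp}

For $v\in U$ put
\[
G^v=\bar p\,\Delta b+\bar q\,\Delta\sigma+\Gamma(\Delta f-f_z\pi\Delta\sigma),
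\qquad \Lambda^v=G^v+\tfrac12\bar P\,\Delta\sigma^2 .
\]

\begin{theorem}\label{expansion}
Assume (H1) and (H2). Let $u^*$ be admissible and $v\in U$. For almost every
$\tau\in[0,T)$ and every $A\in\F_\tau$,
\[
J(u^\eps)-J(u^*)=\eps\,E[\one_A\Lambda^v(\tau)]+o(\eps).
\]
\end{theorem}

\begin{proof}
Let $K=|\bar p|+|\bar q|+|\Gamma|$. We take for $\tau$ a common Lebesgue point of
$G^v(t)\in L^1(\Omega)$, $\Delta\sigma(t)^2\in L^2(\Omega)$ and $E[K(t)^2]\in\R$.
This choice does not depend on $A$.

\textbf{Step 1: an exact identity.} Apply It\^o's formula to
$\Gamma\delta_y-\bar p\,\delta_x$. The stochastic integrals have integrands in
$\cH$, so their means vanish. Since $\delta_x=0$ on $[-l,0]$ and $D=0$ after $T$,
\[
E\int_0^T\delta_x(t)E_t[D_{x'}(t+l)]dt=E\int_0^TD_{x'}(t)\delta_{x'}(t)dt .
\]
We obtain
\begin{equation}\label{exact}
J(u^\eps)-J(u^*)=E\big[\Gamma(T)\delta_y(T)-D^\Phi\delta_x(T)\big]
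+E\int_0^TR(t)dt,
\end{equation}
where
\[
R(t)=\sum_{h=b,\sigma,f}k_h\big(h[t,\Theta^*+\delta,u^\eps]-h(t)\big)-D\cdot\delta .
\]

\textbf{Step 2: the integral over $I$.} On $I$, replacing $\delta$ by $w$ turns
$R$ into $\one_AG^v$. By \eqref{lip}, the change is at most
$C(K+EK)(|\delta-w|+\|\delta-w\|_\circ)$. By the Cauchy--Schwarz inequality and
Proposition \ref{approx}, its integral over $I\times\Omega$ is at most
\[
C\Big(\int_IE[K^2]dt\Big)^{1/2}\|\delta-w\|_{\cH^2}=O(\sqrt\eps)\,o(\sqrt\eps).
\]
Hence
\begin{equation}\label{onI}
E\int_IR\,dt=\eps E[\one_AG^v(\tau)]+o(\eps).
\end{equation}

\textbf{Step 3: the remaining terms.} Outside $I$ we have $u^\eps=u^*$. Exchanging
$\omega$ and $\wh\omega$ in the term $E[D\cdot\delta]$ gives
$E[R]=\sum_hE[k_h\cR_h(\delta)]$ there. By \eqref{taylor}, $E\int_{I^c}R\,dt$ is
thus a finite sum of terms
\begin{equation}\label{term}
\mathbf E\int_{I^c}k\,c^\eps\,\delta_i^{(1)}\delta_j^{(2)}\,dt .
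\end{equation}
Here $\mathbf E=E\wh E\wt E$, $k=k_h$, and each of the superscripts $(1),(2)$
selects one of the three copies of the probability space. The factor $c^\eps$ is an
entry of a second derivative of $h$ at $\Theta^*+\lambda\delta$, integrated against
$(1-\lambda)d\lambda$. It is bounded. Since $\|\delta\|_{\cH^2}\to0$, it converges
in measure to $c/2$, where $c$ is the same entry at $\Theta^*$.

On the product space, $k\delta_i^{(1)}$ and $kw_j^{(2)}$ are $O(\sqrt\eps)$ in
$\cH^r$, and $k\phi_i^{\tau,(1)}$ has finite $\cH^r$ norms. For $k=\bar p$ or
$\Gamma$ this holds because $k\in\cS$. For $k=\bar q$ only the indices
$i,j\in\{x,x'\}$ occur, and these components of $\delta/\sqrt\eps$,
$w/\sqrt\eps$ and $\phi^\tau$ are bounded in $\cS^r$.

Since $\delta-w$ is negligible, the Cauchy--Schwarz inequality now lets us replace
$\delta_j^{(2)}$ and then $\delta_i^{(1)}$ in \eqref{term} by the corresponding
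components of $w$, at a cost $o(\eps)$. The result is
$\mathbf E[m^{(1)}m^{(2)}\Xi^\eps]$, where
\[
\Xi^\eps=\int_{\tau+\eps}^Tk\,c^\eps\phi_i^{\tau,(1)}\phi_j^{\tau,(2)}dt
\ \longrightarrow\
\Xi=\frac12\int_\tau^Tk\,c\,\phi_i^{\tau,(1)}\phi_j^{\tau,(2)}dt
\quad\text{in }L^2
\]
by dominated convergence. As $\|m^{(1)}m^{(2)}\|_2=O(\eps)$, the term \eqref{term}
equals $\mathbf E[m^{(1)}m^{(2)}\Xi]+o(\eps)$.

Suppose that the two copies are different, and let $E^{(2)}$ integrate over the
second. By Lemma \ref{weak}, $E^{(2)}[m^{(2)}\Xi]/\sqrt\eps\to0$ almost surely. It
is dominated by $C(E^{(2)}[\Xi^2])^{1/2}$, so it tends to $0$ in $L^2$. Since
$\|m^{(1)}\|_2=O(\sqrt\eps)$, the term is $o(\eps)$.

Only $h_{\theta\theta}$ and $h_{\mu a}$ remain. Exchanging $\omega$ and
$\wh\omega$ in the terms with $h_{\mu a}$ and summing, we find
\[
E\int_{I^c}R\,dt
=\tfrac12E\Big[m^2\int_\tau^TB(\phi^\tau,\phi^\tau)dt\Big]+o(\eps).
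\]

The terminal term of \eqref{exact} equals $E[\Gamma(T)\cR_\Phi(\delta_x(T))]$, and
$\delta_x(T)=m\xi^\tau(T)+o(\sqrt\eps)$ in $L^r$ by Proposition \ref{approx}. The
same argument, without the time integral, shows that it is
$\frac12E[m^2B^\Phi\xi^\tau(T)^2]+o(\eps)$. By \eqref{adj2} and Lemma \ref{weak},
these two contributions add up to
\[
\tfrac12E[m^2V^\tau]+o(\eps)
=\tfrac\eps2E[\one_A\Delta\sigma(\tau)^2\bar P(\tau)]+o(\eps).
\]
Adding \eqref{onI} completes the proof.
\end{proof}

\section{Stochastic maximum principle}\label{sec:smp}

\begin{theorem}\label{main}
Let $T,l>0$, assume (H1) and (H2), and let $u^*$ be optimal. Let $\pi$,
$(\Gamma,\bar p,\bar q)$ and $\bar P$ be given by Lemma \ref{flow}, \eqref{adj1}
and \eqref{adj2}.
\begin{itemize}
\item[\rm(a)] For almost every $t$, almost surely, $\Lambda^v(t)\ge0$ for all
$v\in U$.
\item[\rm(b)] Suppose in addition that $\wh f^*_{\mu_2}\ge0$, and set
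\[
p=\bar p/\Gamma,\qquad q=\bar q/\Gamma-f_z\pi,\qquad P=\bar P/\Gamma .
\]
Then $p,P,\pi\in\cS$ and $q\in\cH$. For almost every $t$, almost surely, the
Hamiltonian \eqref{ham} satisfies
\[
H(t,v)\ge H(t,u^*(t))\qquad\text{for all }v\in U.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $v$. By optimality and Theorem \ref{expansion}, for almost every $\tau$ we
have $E[\one_A\Lambda^v(\tau)]\ge0$ for all $A\in\F_\tau$. Taking
$A=\{\Lambda^v(\tau)<0\}$ gives $\Lambda^v(\tau)\ge0$ almost surely. Apply this to
a countable dense subset of $U$. Since $\Lambda^v$ is continuous in $v$, (a)
follows. Part (b) follows from Lemma \ref{adjoint} and the identity
$\Lambda^v(t)=\Gamma(t)\big(H(t,v)-H(t,u^*(t))\big)$.
\end{proof}

The rest of this section and the next one compare Theorem \ref{main} with the
printed statement.

\begin{remark}\label{rem:weights}
In case (b) put $q_0=\bar q/\Gamma-f_zp$, so that $q=q_0+f_z(p-\pi)$. It\^o's
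formula gives
\[
-dp=\Big\{\frac{D_x+pD_y+E_t[D_{x'}(t+l)]}{\Gamma}+f_zq_0\Big\}dt-q_0\,dW,
\qquad p(T)=\frac{D^\Phi}{\Gamma(T)} .
\]
Written out, this is the first-order adjoint equation of \cite[Section 3.2]{HM},
except that every $\wh E$ now contains the weight $\wh\Gamma(t)/\Gamma(t)$ and
every $E_t$ the weight $\Gamma(t+l)/\Gamma(t)$.
\end{remark}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose that the coefficients do not depend
on $x'$, and that either
\begin{itemize}
\item[\rm(i)] they do not depend on the law (the setting of \cite{Hu}), or
\item[\rm(ii)] $f=f_0(t,x,\nu,v)+\alpha(t)y+\beta(t)\int a_2\,\mu(da)$, where
$\nu$ is the first marginal of $\mu$ and $\beta\ge0$.
\end{itemize}
Then $(p,q)$ and $P$ solve the adjoint equations of \cite{HM}, with $P_1=0$ there,
and Theorem \ref{main}(b) holds with $p$ in place of $\pi$.
\end{corollary}

\begin{proof}
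In case (ii) $\Gamma$ is deterministic. So in both cases the weights of Remark
\ref{rem:weights} disappear, and $d\Gamma=\Gamma(\varrho\,dt+f_z\,dW)$ with
$\varrho=f_y+\wh E[\wh f^*_{\mu_2}]$. In case (i), It\^o's formula shows that
$(p\xi^\tau,(p\sigma_x+q_0)\xi^\tau)$ solves the second line of \eqref{var} on
$[\tau,T]$. Hence $\pi=p$ and $q=q_0$. In case (ii), $q=q_0$, $\pi$ does not enter
$H$, and $\eta^\tau,\zeta^\tau$ do not enter $B(\phi^\tau,\phi^\tau)$.

In both cases, therefore, $B(\phi^\tau,\phi^\tau)=\Gamma\chi\,(\xi^\tau)^2$ on
$[\tau,T]$, where $\chi=B(n,n)/\Gamma$ and $n=(1,0,p,p\sigma_x+q)$. Let
$(\Pi,Q)$ solve
\[
-d\Pi=\big\{(\varrho+2b_x+\sigma_x^2+2f_z\sigma_x)\Pi+(f_z+2\sigma_x)Q+\chi\big\}dt
-Q\,dW,\qquad \Pi(T)=B^\Phi/\Gamma(T).
\]
This is the second-order equation of \cite{HM} in these cases. It\^o's formula for
$\Gamma\Pi(\xi^\tau)^2$ on $[\tau,T]$ gives $\Gamma(\tau)\Pi(\tau)=E_\tau[V^\tau]$,
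that is, $\Pi=P$.
\end{proof}

\section{Counterexamples to the printed statement}\label{sec:ex}

Take $l=1$, $T=2$, $x_0=0$, $U=[-1,1]$ and
\[
f=\int a_2\,\mu(da)+g(t,z,v),\qquad g(t,0,0)=0 .
\]
The generator is thus $E[Y(t)]+g$, and $\wh f^*_{\mu_2}=1$. Solving the linear
equation for $E[Y(t)]$ gives
\[
J(u)=E\Big[e^2Y(2)+\int_0^2e^tg(t,Z(t),u(t))dt\Big].
\]
Each example below satisfies the hypotheses of \cite[Theorem 5.1]{HM}. In each,
$u^*=0$ is optimal, $\Theta^*=0$ and $\Gamma(t)=e^t$.

The adjoint equations of \cite[Section 3.2]{HM} have deterministic solutions in
these examples. We denote them by $\mathsf p,\mathsf P,\mathsf P_1$. They vanish
after time $2$ and satisfy
\begin{equation}\label{printed}
\begin{aligned}
-\mathsf p'(t)&=\mathsf p(t)+b_{x'}\mathsf p(t+1),&
\mathsf p(2)&=\Phi_x+\Phi_{\mu_1},\\
-\mathsf P'(t)&=\mathsf P(t)+2b_{x'}\mathsf P_1(t+1),&
\mathsf P(2)&=\Phi_{xx},\\
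-\mathsf P_1'(t)&=\mathsf P_1(t)+b_{x'}\mathsf P(t),&\mathsf P_1(2)&=0 .
\end{aligned}
\end{equation}
The printed theorem asserts that, for almost every $t$ and all $v\in U$,
\begin{equation}\label{claim}
\mathsf p\,\Delta b+\tfrac12\mathsf P\,\Delta\sigma^2
+g(t,\mathsf p\,\Delta\sigma,v)\ge0 .
\end{equation}
We write $\kappa(t)=t\wedge1$.

\begin{example}[The shift of $z$]
Let $b=0$, $\sigma=v$, $\Phi(x,\nu)=\int a\,\nu(da)$ and $g=\cos z-1$. For every
control $Y(2)=E[X(2)]=0$, and hence $Y=Z=0$. So every control is optimal.
Equations \eqref{printed} give $\mathsf p=e^{2-t}$ and $\mathsf P=0$, and
\eqref{claim} becomes
\[
\cos(e^{2-t}v)-1\ge0 .
\]
For $v=1/2$ this fails at every $t\in[0,2]$. In Theorem \ref{main} we have
$\pi=q=P=0$, and equality holds.
\end{example}

\begin{example}[The first-order equation]
Let $b=v-x'$, $\sigma=0$, $\Phi=x$ and $g=v^2-e^{2-t}\kappa(t)v$. Then
$X(2)=\int_0^2\kappa u\,dt$, so $J(u)=E\int_0^2e^tu^2dt$ and $u^*=0$ is optimal.
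From \eqref{printed}, $e^t\mathsf p(t)=e^2$ on $[1,2]$ and
$e^t\mathsf p(t)=e^2-e(1-t)$ on $[0,1]$. For $t<1$, \eqref{claim} becomes
\[
v^2+e^{-t}(e^2-e)(1-t)\,v\ge0,
\]
which fails for small negative $v$. In Theorem \ref{main} we have
$p=e^{2-t}\kappa$, and the inequality reads $v^2\ge0$.
\end{example}

\begin{example}[The second-order equation]
Let $b=-x'$, $\sigma=v$, $\Phi=\cos x-1$ and $g=\frac12e^{2-t}\kappa(t)^2v^2$. Then
$X(2)=\int_0^2\kappa u\,dW$, and by It\^o's isometry
\[
J(u)=e^2E\big[\cos X(2)-1+\tfrac12X(2)^2\big]\ge0=J(0).
\]
From \eqref{printed}, $\mathsf p=0$. On $[1,2]$ we get $e^t\mathsf P=-e^2$ and
$e^t\mathsf P_1=e^2(2-t)$. On $[0,1]$ we get $e^t\mathsf P=-e^2-e(1-t)^2$. For
$t<1$, \eqref{claim} becomes
\[
\big(e^2t^2-e^2-e(1-t)^2\big)v^2\ge0,
\]
which fails for every $v\ne0$. In Theorem \ref{main} we have
$\xi^t(2)=\kappa(t)$ and $P=-e^{2-t}\kappa^2$, and equality holds.
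\end{example}

\begin{remark}
Two steps in \cite{HM} account for these failures. In the proof of Theorem 4.1
there, the shift of time by $l$ and the exchange of $\omega$ and $\wh\omega$ are
used inside a BSDE, although they are valid only after integration. In Section 3.2
there, the delayed variation is differentiated as if it were driven by $W(t)$
instead of $W(t-l)$.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{stab}}

Let $\rho$ be the sum of the three error norms, and let
$n(t)=\|\sup_{s\le t}|\check X(s)-X(s)|\|_r$. The delayed term and the law term at
time $t$ are both controlled by $n(t)$. So \eqref{lip} and the BDG and Minkowski
inequalities give $n(t)^2\le C\rho^2+C\int_0^tn(s)^2ds$, and $n(T)\le C\rho$ by
Gronwall's lemma.

Next let $n_1(t)=\|\one_{[t,T]}(\check Y-Y)\|_{\cS^r}
+\|\one_{[t,T]}(\check Z-Z)\|_{\cH^r}$. Apply \eqref{bsde} on $[t,T]$, placing the
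forward terms, the law term and $|\rho_f|$ in $g_0$. This gives
$n_1(t)\le C\rho+C\int_t^Tn_1(s)ds$, so $n_1(0)\le C\rho$.

The case $\rho=0$ gives uniqueness. The same inequalities, applied to successive
Picard iterates, give existence. For the backward equation one iterates only on
the law argument, so that each step is a classical BSDE.\qed

\subsection{Proof of Lemma \ref{flow}}

Existence, uniqueness and bounds uniform in $\tau$ follow as in the preceding
proof. Let $\tau<\tau'$. The $\cH^r$ norm of $\xi^\tau-\xi^{\tau'}$ on $[0,\tau')$
and the $L^r$ norm of $\xi^\tau(\tau')-1$ are both at most $C(\tau'-\tau)^{1/2}$.
On $[\tau',T]$ the difference $\xi^\tau-\xi^{\tau'}$ solves the linear delay
equation with these initial data. By the BDG inequality and Gronwall's lemma, its
$\cS^r$ norm on $[\tau',T]$ obeys the same bound. With \eqref{bsde} we obtain
\begin{equation}\label{holder}
\|\phi^\tau-\phi^{\tau'}\|_{\cH^r}+\|\xi^\tau(T)-\xi^{\tau'}(T)\|_r
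+\|\eta^\tau-\eta^{\tau'}\|_{\cS^r}\le C|\tau-\tau'|^{1/2}.
\end{equation}

We use Kolmogorov's criterion \cite[Theorem I.2.1]{RY} with values in $C[0,T]$. If
$r>2$ and continuous processes $N^\tau$ with finite $\cS^r$ norms satisfy
$\|N^\tau-N^{\tau'}\|_{\cS^r}\le C|\tau-\tau'|^{1/2}$, then they have a version
that is jointly continuous in $(\tau,t)$, with $\sup_{\tau,t}|N^\tau(t)|\in L^r$.
Take $N^\tau=\eta^\tau$ and restrict to the diagonal.\qed

\subsection{Proof of Lemma \ref{adjoint}}

Let $\Gamma^0(t)=\exp\{\int_0^t(f_y-\frac12f_z^2)ds+\int_0^tf_z\,dW\}$. Both
$\Gamma^0$ and $1/\Gamma^0$ belong to $\cS$. By variation of constants, the
solutions of the equation for $\Gamma$ are the fixed points of the iteration
\[
\Gamma^{j+1}(t)=\Gamma^0(t)\Big(1+\int_0^t
\frac{\wh E[\wh\Gamma^j(s)\wh f^*_{\mu_2}(s)]}{\Gamma^0(s)}\,ds\Big).
\]
We have $\|\sup_{s\le t}|\Gamma^{j+1}-\Gamma^j|\|_r\le
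C\int_0^t\|\Gamma^j(s)-\Gamma^{j-1}(s)\|_r\,ds$. So the iterates converge in every
$\cS^r$ to the unique solution. If $\wh f^*_{\mu_2}\ge0$, then
$\Gamma^j\ge\Gamma^0$ by induction, and hence $\Gamma\ge\Gamma^0$.

We solve for $(\bar p,\bar q)$ successively on $[T-l,T]$, $[T-2l,T-l]$, and so on,
intersected with $[0,T]$. On each interval the anticipated term is $E_t[g(t)]$,
where $g(t)=D_{x'}(t+l)$ is already known and has finite $\cH^r$ norms. For
$V\ge0$ and $1/r+1/r'=1$, Doob's inequality gives
\[
E\Big[V\int E_t|g(t)|\,dt\Big]=E\int E_t[V]\,|g(t)|\,dt
\le r\|V\|_{r'}\Big\|\int|g|\,dt\Big\|_r .
\]
So $\int|E_t[g(t)]|dt$ has moments of all orders. On the interval in question we
have a mean-field BSDE with square integrable data, whose generator is Lipschitz in
$(\bar p,\bar q)$ and in their copies. It has a unique square integrable solution,
by the usual contraction argument \cite[Theorem 3.1]{BLP}. Its $\wh E$ terms are
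bounded by the deterministic integrable function
$CE[|\bar p(t)|+|\bar q(t)|+|\Gamma(t)|]$. Hence \eqref{bsde} gives all moments.

Finally, $B\phi^\tau$ and $B^\top\phi^\tau$ are bounded in $\cH^r$ uniformly in
$\tau$. Indeed, $\bar q$ enters only the entries of $B$ with indices in $\{x,x'\}$,
and $\xi^\tau$ is bounded in $\cS^r$. Thus $V^\tau\in L^r$. By \eqref{holder} and
the inequalities of H\"older and Doob, the continuous processes
\[
N^\tau(t)=E_t\Big[B^\Phi\xi^\tau(T)^2+\int_t^TB(\phi^\tau,\phi^\tau)ds\Big]
\]
satisfy the hypothesis of Kolmogorov's criterion. So $\bar P(\tau)=N^\tau(\tau)$
has a continuous version in $\cS$.\qed

\begin{thebibliography}{99}

\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica (2003)
\emph{$L^p$ solutions of backward stochastic differential equations},
Stoch. Proc. Appl., \textbf{108}: 109--129.

\bibitem{BDL} R. Buckdahn, B. Djehiche, J. Li (2011)
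\emph{A general stochastic maximum principle for SDEs of mean-field type},
Appl. Math. Optim., \textbf{64}: 197--216.

\bibitem{BLLW} R. Buckdahn, J. Li, Y. Li, Y. Wang (2024)
\emph{A global stochastic maximum principle for mean-field forward-backward
stochastic control systems with quadratic generators}, preprint.

\bibitem{BLM} R. Buckdahn, J. Li, J. Ma (2016)
\emph{A stochastic maximum principle for general mean-field systems},
Appl. Math. Optim., \textbf{74}: 507--534.

\bibitem{BLP} R. Buckdahn, J. Li, S. Peng (2009)
\emph{Mean-field backward stochastic differential equations and related partial
differential equations}, Stoch. Proc. Appl., \textbf{119}: 3133--3154.

\bibitem{BLPR} R. Buckdahn, J. Li, S. Peng, C. Rainer (2017)
\emph{Mean-field stochastic differential equations and associated PDEs},
Ann. Probab., \textbf{45}: 824--878.

\bibitem{CD} R. Carmona, F. Delarue (2015)
\emph{Forward-backward stochastic differential equations and controlled
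McKean--Vlasov dynamics}, Ann. Probab., \textbf{43}: 2647--2700.

\bibitem{CW} L. Chen, Z. Wu (2010)
\emph{Maximum principle for the stochastic optimal control problem with delay and
application}, Automatica, \textbf{46}: 1074--1080.

\bibitem{DM} K. Du, Q. Meng (2013)
\emph{A maximum principle for optimal control of stochastic evolution equations},
SIAM J. Control Optim., \textbf{51}: 4343--4362.

\bibitem{FHT} M. Fuhrman, Y. Hu, G. Tessitore (2013)
\emph{Stochastic maximum principle for optimal control of SPDEs},
Appl. Math. Optim., \textbf{68}: 181--217.

\bibitem{GMW} G. Guatteri, F. Masiero, L. Wessels (2025)
\emph{Peng's maximum principle for stochastic delay differential equations of
mean-field type}, arXiv:2512.00934.

\bibitem{HM} T. Hao, Q. Meng (2017)
\emph{Global maximum principle for mean-field forward-backward stochastic systems
with delay and application to finance}, arXiv:1705.08084.

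\bibitem{Hu} M. Hu (2017)
\emph{Stochastic global maximum principle for optimization with recursive
utilities}, Probab. Uncertain. Quant. Risk, \textbf{2}(1): 1--20.

\bibitem{Li} F. Li (2026)
\emph{A global stochastic maximum principle for delayed forward-backward
stochastic control systems}, arXiv:2601.14138.

\bibitem{LT} G. Liu, S. Tang (2021)
\emph{Maximum principle for optimal control of stochastic evolution equations with
recursive utilities}, arXiv:2112.03165.

\bibitem{MSWZ} W. Meng, J. Shi, T. Wang, J.-F. Zhang (2023)
\emph{A general maximum principle for optimal control of stochastic differential
delay systems}, arXiv:2302.03339.

\bibitem{Peng90} S. Peng (1990)
\emph{A general stochastic maximum principle for optimal control problems},
SIAM J. Control Optim., \textbf{28}: 966--979.

\bibitem{Peng93} S. Peng (1993)
\emph{Backward stochastic differential equations and applications to optimal
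control}, Appl. Math. Optim., \textbf{27}: 125--144.

\bibitem{PY} S. Peng, Z. Yang (2009)
\emph{Anticipated backward stochastic differential equations},
Ann. Probab., \textbf{37}: 877--902.

\bibitem{RY} D. Revuz, M. Yor (1999)
\emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer.

\bibitem{SS} J. B. Spille, W. Stannat (2026)
\emph{A novel approach to Peng's maximum principle for McKean--Vlasov stochastic
differential equations}, arXiv:2602.12006.

\end{thebibliography}
\end{document}
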